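# One-Pass Reward Modeling at the Cost of SGD and the Accuracy of MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Reinforcement Learning from Human Feedback (RLHF) refits a reward model as preference data arrive. Li, Qian, Zhao and Zhou (2025) showed how to do so without storing the data. Their estimator and its successors still spend at least $d^2$ operations per comparison in dimension $d$, and their confidence radii grow polynomially with the reward scale $S$. We remove both costs. Our one-pass estimator uses $\tilde O(d)$ amortized operations per comparison. On every adaptive data stream, its confidence radius is $O(\sqrt{d\log(ST/\delta)})$, in a norm that dominates the true Fisher information apart from a bounded burn-in. On non-adaptive streams with enough coverage, a correction of the same cost attains the Cramér–Rao error to first order and gives dimension-free confidence intervals. We apply the method to passive data collection, active data collection and deployment-time adaptation. With $K$ actions, the active gap $\tilde O(d\sqrt{\kappa/T})$ improves to $\tilde O(\sqrt{d\log K/T})$ after a burn-in. The deployment regret $\tilde O(d\sqrt{\kappa T})$ improves to a bound in which the exponentially large constant $\kappa$ does not appear, in time nearly linear in the input size.

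## 1 Introduction

In online RLHF, a learner alternates between collecting comparisons and updating a reward model. Maximum likelihood estimation (MLE) is accurate, but it revisits the whole history at every update. Li et al. (2025) replaced it by online mirror descent (OMD) with a local norm. They obtained a cost per round independent of the round number, with guarantees in three online RLHF settings.

Two costs remain. The first is computational. Each OMD step updates a $d\times d$ matrix and projects in its norm, which is expensive at the dimension $d=4096$ of their experiments. Their implementation therefore replaces the accumulated Hessian by a multiple of the identity, a step their theorems do not cover. The second cost is statistical. Their confidence radius is at least of order $S^{3/2}\sqrt d$. For the MLE, the dependence on $S$ is logarithmic (Lee et al., 2024), and on fixed designs the error in a given direction has no factor $\sqrt d$ (Jun et al., 2021). We therefore ask:

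*Can a one-pass reward model be as cheap as stochastic gradient descent and as accurate as maximum likelihood?*

For linear rewards, we show that it can, up to logarithmic factors and an explicit burn-in. Table 1 compares the results with earlier work.

**Table 1.** Logarithms in $S,T,1/\delta$ are omitted. $F$ is the true Fisher information, $\mathcal H$ is the OMD matrix, $\phi^*(x)=\phi(x,\pi^*(x))$, $\Phi=\mathbb E\phi^*(x)$ and $d_K=\min\{d,K\}$. Time is the amortized cost of the model update. †: after a burn-in. ‡: polynomial factors in $S$ are hidden.

| Setting | Radius / gap / regret | Time | Storage | Reference |
|---|---|---|---|---|
| Estimation | $S^{3/2}\sqrt d+S^2$ | $\ge d^2$ | $d^2$ | Li et al. (2025); Lee and Oh (2025) |
| | $\sqrt d$ | $d$ | $d^2$ | Theorem 1 |
| Passive | $\sqrt d\,\lVert\Phi\rVert_{\mathcal H^{-1}}$ ‡ | $\ge d^2$ | $d^2$ | Li et al. (2025) |
| | $\sqrt d\,\lVert\Phi\rVert_{F^{-1}}$, or $\sqrt{\log K}\,\mathbb E\lVert\phi^*\rVert_{F^{-1}}$ † | $d$ | $d^2$ | Theorem 3 |
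| Active | $d\sqrt{\kappa/T}$ ‡ | $\ge d^2$ | $d^2$ | Li et al. (2025) |
| | $\sqrt{d\min\{d,\log K\}/T}$ † | $d$ | $d^2$ | Theorem 4 |
| Deploy | $d\sqrt{\kappa T}$ ‡ | $\ge d^2$ | $d^2$ | Li et al. (2025) |
| | $d\sqrt{ST}+\kappa^2S^2d^2$ | full MLE | $td$ | C. Zhang et al. (2026) |
| | $d\sqrt T+\kappa d^3$ ‡ | full MLE | $td$ | Ben Yahmed et al. (2026) |
| | $\sqrt{d\,d_KT}+\kappa S^2d^2$, or $S^2d\sqrt T$ | $d$ | $d^2$ | Theorem 5 |

Our contributions are the following.

- We give a projection-free one-pass estimator with nearly linear update time and a radius logarithmic in $S$. It needs no independence, diversity or low-rank assumption. Each comparison is damped by its own confidence width. This makes its leverage so small that one matrix update per $d$ comparisons suffices.
- We prove a finite-sample expansion for a corrected estimator of the same cost. Its error is the efficient score term plus a remainder that vanishes in the Fisher norm.
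- We improve the guarantees and the running time in all three settings of Li et al. (2025).

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 gives the estimator, Section 5 its applications, and Section 6 its implementation. Section 7 concludes. The main proofs are in the appendix.

## 2 Related Work

The closest work concerns one-pass estimation, dueling bandits and fast second-order methods.

**One-pass estimation.** The estimator of Li et al. (2025) builds on Faury et al. (2022) and Zhang and Sugiyama (2023). Y.-J. Zhang et al. (2025) and Lee and Oh (2025) sharpened the analysis of OMD. With a warm-up controlled by the learner, Lee and Oh reach radius $O(\sqrt{d\log t}+S\sqrt d)$. They raise the question of removing polynomial factors in $S$ without a growing cost per round. All these methods take at least quadratic time per round.

**Contextual dueling bandits.** Zhu et al. (2023) and Das et al. (2025) analyzed passive and active RLHF with the MLE. Di et al. (2025), C. Zhang et al. (2026) and Ben Yahmed et al. (2026) moved $\kappa$ into lower-order regret terms, using the full history. Lee et al. (2025) did the same for the suboptimality gap with OMD. Chen et al. (2025) avoid exponential factors through a preference-based notion of regret. Our selection rules borrow the widest-plausible-pair principle (Saha, 2021), inverse gap weighting (Foster and Rakhlin, 2020), and the random queries of label-efficient prediction (Cesa-Bianchi et al., 2005).

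**Fast second-order methods.** Our update is a variant of the online Newton step (Hazan et al., 2007). Combining batches of size $d$ with subsampled rank-one updates is due to Godichon-Baggioni and Werge (2023), who prove asymptotic efficiency for i.i.d. data. Fast bandit algorithms have relied on context diversity (Ding et al., 2021) or spectral decay (Kuzborskij et al., 2019). Weighting samples by their uncertainty appears in He et al. (2022). Our Lemma 3 is a one-sided relative of results on online row sampling (Cohen et al., 2016; Goranci et al., 2026), and our width estimates adapt an idea of Cherapanamjeri and Nelson (2020). The correction in Section 4.2 is a streaming form of Le Cam's one-step estimator, a device also used for logistic bandits by Bae and Lee (2026).

## 3 Problem Setup

There is a context set $\mathcal X$ and an action set $\mathcal A$ of size $K\ge2$. In round $t$, a triple $(x_t,a_t,a_t')$ is shown to a human, who returns $y_t=1$ if $a_t$ is preferred and $y_t=0$ otherwise. Unless stated otherwise, the triple may depend on the entire past, including the learner's earlier random choices.

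**Definition 1 (Bradley–Terry model).** Given the past and the triple, $y_t=1$ with probability $\sigma(r(x_t,a_t)-r(x_t,a_t'))$, where $\sigma(w)=1/(1+e^{-w})$.

**Assumption 1.** The reward is $r(x,a)=\phi(x,a)^\top\theta^*$, where $\phi(x,a)\in\mathbb R^d$ is known, $\|\phi(x,a)\|_2\le L$ and $\|\theta^*\|_2\le B$.

**Definition 2.** The reward scale is $S=\max\{1,BL\}$. The non-linearity coefficient $\kappa$ is the supremum of $1/\dot\sigma((\phi(x,a)-\phi(x,a'))^\top\theta)$ over $x,a,a'$ and $\|\theta\|_2\le B$. It can be of order $e^{2S}$.

Write $z_t=\phi(x_t,a_t)-\phi(x_t,a_t')$. For the optimal policy $\pi^*$ and a context distribution $\rho$, let
$$\mathrm{SubOpt}(\pi)=\mathbb E_{x\sim\rho}[r(x,\pi^*(x))-r(x,\pi(x))].$$
The horizon $T$ is known, and for convenience it is a multiple of $2d$. For $\delta\in(0,1]$, set
$$\iota=\lceil\log(100S^2T/\delta)\rceil,\qquad \iota_K=\iota+\log K,\qquad \beta=80\sqrt{d\iota},\qquad \lambda=\frac{\beta^2}{4B^2},$$
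$$M=54\beta^2d\iota\min\{d,12S\}=O(d^2\iota^2\min\{d,S\}).$$
The symbols $c$, $C$, $C_0$ and $O(\cdot)$ involve only universal constants. Time and storage count real arithmetic operations and real numbers.

## 4 Our Framework

We describe the block structure first, then the estimator, and then its guarantees.

### 4.1 Block framework for online RLHF

Divide the rounds into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $d$. During block $k$ the learner uses a fixed estimate $\theta_k$ and a fixed matrix $H_k$. The *width* of a comparison $z$ is $W(z)=\beta\|z\|_{H_k^{-1}}$. We only need an estimate satisfying
$$W(z)\le\hat W(z)\le3W(z),\tag{1}$$
which Section 6.2 computes in nearly linear time. Put $\hat W_t=\hat W(z_t)$. If a selection rule has already estimated this width, that value is reused. Round $t$ is *damped* if $\hat W_t>1$, and *undamped* otherwise.

### 4.2 Linear-time reward modeling

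**Algorithm 1 (Damped block Newton step).** Start with $\theta_1=0$ and $H_1=\lambda I$. For $k=1,\dots,T/d$:

1. In each round $t\in\mathcal B_k$, set
$$\omega_t=\max\{1,\hat W_t\},\qquad \gamma_t=\frac1{\omega_t\min\{\omega_t,d\}},\qquad h_t=\frac{\gamma_t}{\omega_t}.$$
2. Compute $b_t=z_t^\top\theta_k$ and $e_t=\sigma(b_t)-y_t$. Draw an independent $\chi_t\sim\mathrm{Bernoulli}(1/d)$.
3. At the end of the block, set
$$H_{k+1}=H_k+\sum_{t\in\mathcal B_k}d\chi_th_te_t^2z_tz_t^\top,\qquad \theta_{k+1}=\theta_k-8H_{k+1}^{-1}\sum_{t\in\mathcal B_k}\gamma_te_tz_t.$$

Both sums are accumulated as the data arrive, so no comparison is stored.

**The role of damping.** OMD tunes its step size for the whole range of rewards, whereas $\omega_t$ only has to cover the current uncertainty about $z_t$. This removes the polynomial dependence on $S$. Damping also forces $h_t\|z_t\|^2_{H_k^{-1}}\le\beta^{-2}\ll1/d$, which lets us sample the matrix updates at rate $1/d$. The factor $\min\{\omega_t,d\}$ prevents $d$ similar gradients from causing an overshoot.

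**Corrected estimator.** Let $I_t$ indicate that round $t$ is undamped. Alongside Algorithm 1, we may accumulate
$$A=\sum_{t\le T}I_t\,d\chi_t\,\dot\sigma(b_t)z_tz_t^\top,\qquad \psi=\sum_{t\le T}I_t\big(d\chi_t\,\dot\sigma(b_t)b_t-e_t\big)z_t,\tag{2}$$
and output $\hat\theta=A^{-1}\psi$ at the end.

### 4.3 Theoretical guarantee

Let $F_k=\sum_{t\le(k-1)d}\dot\sigma(z_t^\top\theta^*)z_tz_t^\top$ be the true Fisher information before block $k$. Let $F_k^\circ$ be the same sum over undamped rounds only. Without a subscript, $F$, $F^\circ$ and $H$ denote the final matrices. Define $\xi=\max_t\|z_t\|_{F^{-1}}$. If the $z_t$ do not span $\mathbb R^d$, then $F$ and $A$ are inverted on their span.

**Theorem 1.** *For every adaptive data stream, with probability at least $1-\delta$, the following hold for all $k\le T/d+1$.*

1. *$\|\theta_k-\theta^*\|_{H_k}\le\beta=O(\sqrt{d\log(ST/\delta)})$.*
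2. *$6H_k\succeq F_k^\circ$ and $6(12S)^3H_k\succeq F_k$. Moreover, $\sum_{t\text{ damped}}\dot\sigma(z_t^\top\theta^*)\le M$. In particular, $12H\succeq F$ whenever $\xi^2M\le1/2$.*
3. *Each block of $d$ rounds costs $O(d^2\iota)$ operations, no round costs more than $O(d^2)$, and the storage is $O(d^2)$.*

**Comparison with OMD.** On every stream, Theorem 1 gives $\|\theta_k-\theta^*\|_{F_k}=O(S^{3/2}\sqrt{d\iota})$. Since $\kappa F_k$ dominates the design matrix, this recovers the $\tilde O(\sqrt{\kappa d})$ bound of Li et al. (2025), with the same hidden power of $S$. Once $\xi^2M\le1/2$, the factor $S^{3/2}$ disappears.

The next result removes the factor $\sqrt d$ as well.

**Theorem 2.** *Suppose that $z_1,\dots,z_T$ are fixed in advance and $\varepsilon:=\xi\sqrt{M\iota}\le c$. On an event $\mathcal E$ of probability at least $1-\delta/3$, computing $\hat\theta$ takes $O(Td\iota)$ operations in total, $\frac12F\preceq A\preceq2F$, and*
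$$\Big\|\hat\theta-\theta^*-F^{-1}\sum_{t\le T}\big(y_t-\sigma(z_t^\top\theta^*)\big)z_t\Big\|_F\le C\varepsilon.\tag{3}$$
*Furthermore, for each fixed $v$ in the span of the data and each $\tau\ge1$,*
$$\Pr\Big[\mathcal E\text{ and }|v^\top(\hat\theta-\theta^*)|>C_0\sqrt\tau\,\|v\|_{F^{-1}}\Big]\le2e^{-\tau}.\tag{4}$$

**Comparison with MLE.** The score term in (3) is the first-order error of the MLE. Its covariance is exactly the Cramér–Rao bound $F^{-1}$. Thus, to first order, the one-pass and linear-time restrictions do not cost even a constant factor. Jun et al. (2021) prove a bound like (4) for the full MLE, under the weaker condition $\xi^2\lesssim1/d$.

## 5 Applications in Three Online RLHF Scenarios

We now use the estimators in the three settings of Li et al. (2025).

### 5.1 Online RLHF with passive data collection

Here the learner has no control over the triples, and we use pessimism as in Zhu et al. (2023). Let $\Pi\ni\pi^*$ be a policy class, $\Phi_\pi=\mathbb E_{x\sim\rho}\phi(x,\pi(x))$ and $\Phi=\Phi_{\pi^*}$. Consider the two policies
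$$\tilde\pi=\arg\max_{\pi\in\Pi}\big\{\Phi_\pi^\top\theta_{T/d+1}-\beta\|\Phi_\pi\|_{H^{-1}}\big\},$$
$$\hat\pi(x)=\arg\max_a\big\{\phi(x,a)^\top\hat\theta-C_0\sqrt{2\iota_K}\,\|\phi(x,a)\|_{A^{-1}}\big\}.$$

**Theorem 3.** *Each of the following holds with probability at least $1-\delta$.*

*(a) For every stream, $\mathrm{SubOpt}(\tilde\pi)\le O(\sqrt{d\iota})\cdot\min\big\{\|\Phi\|_{(F^\circ+\lambda I)^{-1}},\ S^{3/2}\|\Phi\|_{(F+S^3\lambda I)^{-1}}\big\}$. If $\xi^2M\le1/2$, this is $O(\sqrt{d\iota}\,\|\Phi\|_{(F+\lambda I)^{-1}})$.*

*(b) Under the conditions of Theorem 2, with $F$ invertible,*
$$\mathrm{SubOpt}(\hat\pi)\le4C_0\sqrt{\iota_K}\;\mathbb E_{x\sim\rho}\|\phi(x,\pi^*(x))\|_{F^{-1}}+2/T.$$

**Remark 1.** Both bounds use the curvature at $\theta^*$, rather than at the algorithm's iterates. Part (b) has no factor $\sqrt d$. Its expectation lies outside the norm, so neither part implies the other.

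### 5.2 Online RLHF with active data collection

Now the learner chooses the whole triple, with contexts from a finite pool $\mathcal X$, and does not know $\rho$. In block $k$, let $\pi_k$ be the greedy policy for $\theta_k$. Define
$$z(x,a)=\phi(x,\pi_k(x))-\phi(x,a),\qquad G(x,a)=z(x,a)^\top\theta_k\ge0.$$
Call $(x,a)$ *plausible* if $G(x,a)\le\hat W(z(x,a))$.

**Algorithm 2 (Active data collection).** At the start of block $k$, find the plausible $(x,a)$ with the largest estimated width, and call this width $w_k$. Query $(x,\pi_k(x),a)$ throughout the block and update by Algorithm 1. Return $\pi_k$ for the block with the smallest $w_k$.

**Two-stage version.** Run Algorithm 2 for $T/2$ rounds. For the returned block, keep the candidates $\mathcal C(x)=\{a:G(x,a)\le W(z(x,a))\}$. Spend the remaining rounds on a G-optimal design over $\mathcal Z=\{z(x,a):x\in\mathcal X,\ a\in\mathcal C(x)\}$, with a fresh run of Algorithm 1 and (2). Return $\arg\max_{a\in\mathcal C(x)}\phi(x,a)^\top\hat\theta$.

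**Theorem 4.** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $T\ge2\kappa M$, the output of Algorithm 2 has gap $O(d\iota/\sqrt T)$ at every context.*

*(b) If $T\ge C(\kappa+d\iota)M$, the output of the two-stage version has $\mathrm{SubOpt}=O(\sqrt{d\iota_K/T})$.*

**Remark 2.** For $T<2\kappa M$, the trivial bound $2S$ is $O(S^{3/2}d\iota\sqrt{\kappa/T})$. Hence (a) matches Theorem 2 of Li et al. (2025) at every horizon, up to logarithms, and gains a factor $S^{3/2}\sqrt\kappa$ after the burn-in. Part (b) gains a further $\sqrt{d/\log K}$. Algorithm 2 scans the pool only once per block. The design in (b) is computed once, at a cost not included in Table 1.

### 5.3 Online RLHF with deployment-time adaptation

Here the environment chooses $x_t$, and the learner is charged
$$\mathrm{Reg}_T=\sum_{t\le T}\Big(r(x_t,\pi^*(x_t))-\tfrac12r(x_t,a_t)-\tfrac12r(x_t,a_t')\Big).$$
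The factor $\kappa$ comes from comparisons whose outcome is almost certain. To find informative comparisons, we group the actions by estimated reward. Write $\hat a=\pi_k(x_t)$, $G(a)=G(x_t,a)$ and $\hat W(a,a')=\hat W(\phi(x_t,a)-\phi(x_t,a'))$.

**Algorithm 3 (Deployment-time adaptation).** The input is $p\in(0,1]$. In each round:

1. Form $\mathcal A_0=\{a:G(a)\le2\}$ and the levels $\mathcal A_j=\{a:j<G(a)\le j+1\}$ for $j=2,3,\dots$. In each nonempty level, let $c_j$ minimize $G$.
2. Give each nonempty level at most one *probe*. If some $a\in\mathcal A_j$ has $\hat W(c_j,a)>1$, the probe is $(c_j,a)$. Otherwise it is $(\hat a,c_j)$, provided that $\hat W(\hat a,c_j)>1$.
3. Toss a coin with heads probability $p$. If it shows heads and a probe exists, play a uniformly random probe.
4. Otherwise play $(\hat a,a')$, choosing $a'\in\mathcal A_0$ by the first rule that applies:
   - If some $a\in\mathcal A_0$ has $\hat W(\hat a,a)>1$, take it.
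   - If $K>d$, take the plausible action in $\mathcal A_0$ with the largest estimated width.
   - Take each $a\in\mathcal A_0\setminus\{\hat a\}$ with probability $1/(K+\zeta G(a))$, where $\zeta=\sqrt{KT}/\beta$. Put the remaining mass on $\hat a$.
5. Pass the outcome to Algorithm 1.

**Theorem 5.** *Let $J=\min\{K,6S\}$. With probability at least $1-\delta$, Algorithm 3 takes $O(Kd\iota_K)$ amortized operations per round, including action selection, and:*

*(a) With $p=1$, $\mathrm{Reg}_T=O(\iota\sqrt{d\,d_KT}+\kappa SM)$.*

*(b) With $p=\min\{1,\sqrt{JM/T}\}$, $\mathrm{Reg}_T=O(S\sqrt{JMT})=O(S^2d\iota\sqrt T)$.*

*(c) With $p=1/2$ and contexts drawn independently from $\rho$,*
$$\frac dT\sum_{k\le T/d}\mathrm{SubOpt}(\pi_k)=O\big(\iota\sqrt{d\,d_K/T}+S^3d^2\iota^2/T\big).$$

**Remark 3.** Reading the features of one round already takes $Kd$ operations. The leading term in (a) has no polynomial dependence on $S$. For unrestricted $K$, it matches the $\Omega(d\sqrt T)$ lower bound (X. Li et al., 2024) up to a logarithm. Parts (b) and (c) contain no $\kappa$ in any term. In the setting of (c), the pairwise bound of Lee et al. (2025) has a lower-order term $e^{6S}d^2/T$.

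## 6 Efficient Implementation

Two operations remain to be implemented: maintaining $H_k^{-1}$ and estimating widths.

### 6.1 Computation of the inverse matrix

We store $Q$ with $Q^\top Q=H^{-1}$, starting from $Q=\lambda^{-1/2}I$. Suppose $H$ gains a term $ss^\top$. Put $w=Qs$ and $\alpha=\sqrt{1+\|w\|_2^2}$, and update
$$Q\leftarrow Q-\frac{w(w^\top Q)}{\alpha(\alpha+1)}.$$
This multiplies $Q$ on the left by $(I+ww^\top)^{-1/2}$, so it preserves the identity. It costs $O(d^2)$. For a fixed matrix $\Gamma$ with $O(d)$ rows, the same formula maintains $\Gamma Q$ at the same cost. Updates are applied to working copies, which replace the frozen copies at the end of each block.

### 6.2 Computation of the widths

**Lemma 1.** *Suppose at most $N$ widths are requested per round, possibly adaptively. With $O(d^2)$ storage and $O(d\min\{d,\iota+\log N\})$ operations per request, all answers satisfy (1) with probability at least $1-(T+1)e^{-\iota}$.*

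*Proof.* If $\iota+\log N\ge d$, return $\beta\|Qz\|_2$ exactly. Otherwise, draw once a standard Gaussian matrix $\Gamma$ with $Cd$ rows $f_i$. Slabs in $\mathbb R^d$ have VC dimension $O(d)$. By Lemma 8, with probability at least $1-e^{-\iota}$, the fraction of rows in every slab is within $1/20$ of its Gaussian measure.

A standard normal variable has absolute value below $1/3$ with probability less than $0.27$, and above $1$ with probability less than $0.32$. So, simultaneously for all $v$, at most 40% of the rows have $|f_i^\top v|<\|v\|_2/3$, and at most 40% have $|f_i^\top v|>\|v\|_2$.

To answer a request, draw an odd number $n$ of fresh uniform indices. Return $3\beta$ times the median of the corresponding values $|(\Gamma Qz)_i|$. This costs $O(nd)$. By Hoeffding's inequality, (1) fails with conditional probability at most $2e^{-n/50}$. A choice $n=O(\iota+\log N)$ makes this at most $e^{-\iota}/N$. ∎

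## 7 Conclusion

One-pass reward modeling needs neither quadratic time per comparison nor a confidence radius polynomial in the reward scale. On well-covered fixed designs, it also matches the MLE to first order.

Several limitations remain. Unlike OMD, our method uses the horizon, through $\iota$. Its storage is still quadratic, its constants are conservative, and we report no experiments. We do not claim that the burn-in terms, or the dependence on $K$ and $S$ in Theorem 5, are optimal.

## References

- S. Bae and D. Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- A. Ben Yahmed, M. Abeille and C. Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2005). Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*.
- M. Chen, Y. Chen, W. Sun and X. Zhang (2025). Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration.
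- Y. Cherapanamjeri and J. Nelson (2020). On adaptive distance estimation. *NeurIPS*.
- M. Cohen, C. Musco and J. Pachocki (2016). Online row sampling. arXiv:1604.05448.
- N. Das, S. Chakraborty, A. Pacchiano and S. R. Chowdhury (2025). Active preference optimization for sample efficient RLHF. *ECML PKDD*.
- Q. Di, J. He and Q. Gu (2025). Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776.
- Q. Ding, C.-J. Hsieh and J. Sharpnack (2021). An efficient algorithm for generalized linear bandit. arXiv:2006.04012.
- L. Faury, M. Abeille, K.-S. Jun and C. Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- D. Foster and A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- A. Godichon-Baggioni and N. Werge (2023). On adaptive stochastic optimization for streaming data: a Newton's method with $O(dN)$ operations. arXiv:2311.17753.
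- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao and G. Zöcklein (2026). An online sparsification algorithm from the book. arXiv:2607.23098.
- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- J. He, D. Zhou, T. Zhang and Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- K.-S. Jun, L. Jain, B. Mason and H. Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- I. Kuzborskij, L. Cella and N. Cesa-Bianchi (2019). Efficient linear bandits through matrix sketching. arXiv:1809.11033.
- Joongkyu Lee and M. Oh (2025). Improved online confidence bounds for multinomial logistic bandits. arXiv:2502.10020.
- Joongkyu Lee, S. Yi and M. Oh (2025). Preference-based reinforcement learning beyond pairwise comparisons. arXiv:2510.18713.
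- Junghyun Lee, S.-Y. Yun and K.-S. Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- L.-F. Li, Y.-Y. Qian, P. Zhao and Z.-H. Zhou (2025). Provably efficient online RLHF with one-pass reward modeling. arXiv:2502.07193.
- X. Li, H. Zhao and Q. Gu (2024). Feel-good Thompson sampling for contextual dueling bandits. *ICML*.
- E. Lieb and W. Thirring (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. *Studies in Mathematical Physics*.
- A. Saha (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.
- J. Tropp (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- C. Zhang, X. Li, Q. Di, W. Zhang and Q. Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
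- Y.-J. Zhang and M. Sugiyama (2023). Online (multinomial) logistic bandit: improved regret and constant computation cost. *NeurIPS*.
- Y.-J. Zhang, S.-A. Xu, P. Zhao and M. Sugiyama (2025). Generalized linear bandits: almost optimal regret with one-pass update. arXiv:2507.11847.
- B. Zhu, M. Jordan and J. Jiao (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

## A Useful Lemmas

**Lemma 2.** *For $u,b\in\mathbb R$, let $\Delta=b-u$, $\mu=\sigma(b)-\sigma(u)$ and $q=\dot\sigma(u)+\mu^2$. Then*
$$q\Delta^2\le(1+2|\Delta|)\mu\Delta,\qquad \mu^2\le\tfrac14\mu\Delta,\qquad |\dot\sigma(b)-\dot\sigma(u)|\le|\mu|,\qquad |\dot\sigma(b)\Delta-\mu|\le\mu\Delta.$$
*If $|\Delta|\le1$, then $\dot\sigma(u)$, $\dot\sigma(b)$ and $\mu/\Delta$ are within a factor $3$ of one another. Here $\mu/\Delta$ means $\dot\sigma(u)$ when $\Delta=0$.*

*Proof.* Since $|\ddot\sigma|\le\dot\sigma$, the function $\log\dot\sigma$ is 1-Lipschitz. This gives the last claim, and also
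$$|\mu|\ge\dot\sigma(u)(1-e^{-|\Delta|})\ge\dot\sigma(u)\frac{|\Delta|}{1+|\Delta|}.$$
Together with $\mu^2\Delta^2\le|\Delta|\mu\Delta$, this proves the first inequality. The second follows from $\dot\sigma\le1/4$. For $w$ between $u$ and $b$, we have $|\dot\sigma(b)-\dot\sigma(w)|\le|\sigma(b)-\sigma(w)|\le|\mu|$. Taking $w=u$ gives the third inequality, and integrating over $w$ gives the fourth. ∎

**Lemma 3.** *Let $(\mathcal F_t)$ be a filtration, and let $s_t\in\mathbb R^d$ be $\mathcal F_{t+1}$-measurable. Put $X_t=\lambda I+\sum_{i<t}s_is_i^\top$ and $U_t=\sum_{i<t}\mathbb E[s_is_i^\top\mid\mathcal F_i]$. Suppose that always $\|s_t\|^2_{X_t^{-1}}\le1/(\iota+1)$. Then, with probability at least $1-Te^{-\iota}$, we have $U_t\preceq6X_t$ for all $t\le T+1$.*

*Proof.* Let $\Psi_t=\operatorname{tr}[(X_t^{-1}U_t)^\iota]$. Condition on $\mathcal F_t$, and change coordinates so that $X_t=I$. This changes neither $\Psi_t$ nor $\Psi_{t+1}$. The matrices $U=U_{t+1}$ and $\Sigma=U_{t+1}-U_t$ are now fixed. By convexity of the trace of the $\iota$-th power on positive semidefinite matrices,
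$$\Psi_t\ge\operatorname{tr}U^\iota-\iota\operatorname{tr}(U^{\iota-1}\Sigma).$$
Taylor's theorem gives $(1+x)^{-\iota}\le1-\iota x/2$ for $0\le x\le1/(\iota+1)$. So, by Lemma 6,
$$\Psi_{t+1}\le\operatorname{tr}[(I+s_ts_t^\top)^{-\iota}U^\iota]\le\operatorname{tr}U^\iota-\tfrac\iota2s_t^\top U^\iota s_t.$$
On $x\ge0$, the function $\iota(x^{\iota-1}-x^\iota/2)$ is largest at $x=2(\iota-1)/\iota$, where it is at most $2^{\iota-1}$. Since $\operatorname{tr}\Sigma\le1$,
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]-\Psi_t\le\iota\operatorname{tr}[(U^{\iota-1}-\tfrac12U^\iota)\Sigma]\le2^\iota.$$
Thus $\Psi_t+(T+1-t)2^\iota$ is a nonnegative supermartingale starting at $T2^\iota$. Ville's inequality gives $\Pr[\max_t\Psi_t\ge6^\iota]\le T3^{-\iota}$. Finally, $\Psi_t<6^\iota$ implies $U_t\preceq6X_t$. ∎

## B Proof of Theorem 1

In all the proofs, we analyze the run in which any width estimate violating (1) is replaced by the exact width. By Lemma 1, this run agrees with the actual run except with probability $(T+1)e^{-\iota}$.

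Let $\mathbb E_t$ condition on the past, $z_t$ and $\omega_t$, but not on $y_t$ or $\chi_t$. For $t\in\mathcal B_k$, define
$$u_t=z_t^\top\theta^*,\qquad \Delta_t=b_t-u_t,\qquad \mu_t=\mathbb E_te_t=\sigma(b_t)-\sigma(u_t),\qquad q_t=\mathbb E_te_t^2=\dot\sigma(u_t)+\mu_t^2,$$
$$\tilde z_t=H_k^{-1/2}z_t,\qquad s_t=\sqrt{d\chi_th_t}\,e_tz_t,\qquad \ell_t=h_tq_t\|\tilde z_t\|_2^2,\qquad P_t=\gamma_t\mu_t\Delta_t\ge0.$$
We always have $\|\tilde z_t\|_2\le\omega_t/\beta$ and $\gamma_t^2\le h_t\le\omega_t^{-2}$. Hence
$$\|s_t\|^2_{H_k^{-1}}\le d/\beta^2,\qquad \mathbb E_t\|s_t\|^2_{H_k^{-1}}=\ell_t\le1/\beta^2.\tag{5}$$

**Step 1: total leverage.** By Lemma 4, except with probability $Te^{-\iota}$, every block has at most $2+\iota\le2\iota$ rounds with $\chi_t=1$. With Section 6, this proves part 3.

By (5), it also gives $m_k:=\sum_{t\in\mathcal B_k}\|s_t\|^2_{H_k^{-1}}\le1$. Therefore
$$m_k\le2\log(1+m_k)\le2\log(\det H_{k+1}/\det H_k).$$
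Since $\|s_t\|_2^2\le4dL^2$, the AM–GM inequality gives $\log\det(H/\lambda)\le d\log(1+4L^2T/\lambda)\le d\iota$. Thus $\sum_km_k\le2d\iota$, and Lemma 4 yields
$$\sum_{t\le T}\ell_t\le6d\iota.\tag{6}$$

**Step 2: the radius.** Let $D_k=\|\theta_k-\theta^*\|_{H_k}^2$ and $g_k=\sum_{t\in\mathcal B_k}\gamma_te_t\tilde z_t$. Then $D_1\le\lambda B^2=\beta^2/4$. Expanding the update, using $H_{k+1}\succeq H_k$, and summing over $k\le n$ gives
$$D_{n+1}\le\frac{\beta^2}4+\underbrace{\sum_{t\le nd}d\chi_th_te_t^2\Delta_t^2}_{\text{term (a)}}-16\underbrace{\sum_{t\le nd}\gamma_te_t\Delta_t}_{\text{term (b)}}+64\underbrace{\sum_{k\le n}\|g_k\|_2^2}_{\text{term (c)}}.\tag{7}$$
Call block $k$ *valid* if $D_k\le\beta^2$. Validity is determined before the block starts. In a valid block $|\Delta_t|\le\omega_t$, so Lemma 2 gives
$$h_tq_t\Delta_t^2\le3P_t.\tag{8}$$
In terms (a) and (b), we apply concentration to the summands multiplied by the indicator of validity. The resulting bounds hold simultaneously for all $n$ such that blocks $1,\dots,n$ are valid. Write $\mathcal P=\sum_{t\le nd}P_t$.

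*Term (a).* Each summand lies in $[0,d]$, and its conditional mean is at most $3P_t$ by (8). By Lemma 4, term (a) is at most $6\mathcal P+d\iota$.

*Term (b).* The summand $Y_t$ satisfies $|Y_t|\le1$, $\mathbb E_tY_t=P_t$ and, by (8), $\mathbb E_tY_t^2\le3P_t$. Hence
$$\mathbb E_te^{-Y_t/6}\le1-P_t/6+3P_t/36\le e^{-P_t/12}.$$
By Ville's inequality, except with probability $e^{-\iota}$, term (b) is at least $\mathcal P/2-6\iota$.

*Term (c).* Write $g_k=\bar g_k+N_k$, where $\bar g_k=\sum_{t\in\mathcal B_k}\gamma_t\mu_t\tilde z_t$. By Cauchy–Schwarz,
$$\|\bar g_k\|_2^2\le\sum_{t\in\mathcal B_k}d\gamma_t^2\mu_t^2\|\tilde z_t\|_2^2.$$
If $\omega_t\le d$, then $\gamma_t=\omega_t^{-2}$, and the summand is at most $d\gamma_t\mu_t^2/\beta^2\le dP_t/(4\beta^2)$. If $\omega_t>d$, then $d\gamma_t^2=h_t$, and the summand is at most $\ell_t$. By (6),
$$\sum_{k\le n}\|\bar g_k\|_2^2\le\frac{d\mathcal P}{4\beta^2}+6d\iota.$$

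The vector $N_k$ is a sum of $d$ martingale differences, each of norm at most $1/\beta$. So $\|N_k\|_2^2\le d^2/\beta^2\le d$. Let $\mathbb E^k$ condition on the history before block $k$, and let $\Lambda_k=\sum_{t\in\mathcal B_k}\ell_t\le1$. Orthogonality of martingale differences gives $\mathbb E^k\|N_k\|_2^2\le\mathbb E^k\Lambda_k$. Applying Lemma 4 twice over blocks,
$$\sum_k\|N_k\|_2^2\le2\sum_k\mathbb E^k\Lambda_k+d\iota\le4\sum_k\Lambda_k+4\iota+d\iota\le29d\iota.$$
Thus term (c) is at most $d\mathcal P/(2\beta^2)+70d\iota$.

Substitute the three bounds into (7). Since $\beta^2=6400d\iota$,
$$D_{n+1}\le(1600+1+96+4480)d\iota-\Big(2-\frac{32d}{\beta^2}\Big)\mathcal P\le\beta^2-\mathcal P.$$
By induction, $D_k\le\beta^2$ for all $k$. This proves part 1, and also
$$\sum_{t\le T}P_t\le\beta^2.\tag{9}$$

**Step 3: the norm.** For $t\in\mathcal B_k$, the matrix $X_t$ of Lemma 3 dominates $H_k$. So (5) verifies the hypothesis of that lemma, and
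$$6H_k\succeq\sum_{t\le(k-1)d}h_tq_tz_tz_t^\top\quad\text{for all }k.$$
We have $q_t\ge\dot\sigma(u_t)$, and $h_t=1$ in undamped rounds. In every round, $\hat W_t\le3\beta\cdot2L/\sqrt\lambda\le12S$, so $h_t\ge(12S)^{-3}$. This proves the first two claims of part 2.

By (1), $\ell_t\ge h_tq_t\hat W_t^2/(9\beta^2)$. In a damped round, $h_t\hat W_t^2=1/\min\{\omega_t,d\}$. Therefore (6) gives
$$\sum_{t\text{ undamped}}q_t\hat W_t^2\le54\beta^2d\iota,\qquad \sum_{t\text{ damped}}q_t\le M.\tag{10}$$
Since $z_tz_t^\top\preceq\xi^2F$, we get $F-F^\circ\preceq\xi^2MF$. This completes part 2.

The failure probabilities sum to at most $(3T+6)e^{-\iota}\le\delta/10$. We denote the good event by $\mathcal E_1$. ∎

## C Proof of Theorem 2

We work on the span of the data. Put $\bar z_t=F^{-1/2}z_t$. These vectors are deterministic, with $\|\bar z_t\|_2\le\xi$ and $\sum_t\dot\sigma(u_t)\bar z_t\bar z_t^\top=I$. Let
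$$n_t=y_t-\sigma(u_t),\qquad Z=\sum_tn_t\bar z_t,\qquad \bar A=F^{-1/2}AF^{-1/2}.$$
Since $e_t=\mu_t-n_t$, definition (2) gives
$$F^{-1/2}(\psi-A\theta^*)=Z+R_1+R_2-R_3,\qquad \bar A=I+E_1+E_2-E_3,\tag{11}$$
where
$$\begin{aligned}
R_1&=\sum_tI_t(d\chi_t-1)\dot\sigma(b_t)\Delta_t\bar z_t,&
E_1&=\sum_tI_t(d\chi_t-1)\dot\sigma(b_t)\bar z_t\bar z_t^\top,\\
R_2&=\sum_tI_t(\dot\sigma(b_t)\Delta_t-\mu_t)\bar z_t,&
E_2&=\sum_tI_t(\dot\sigma(b_t)-\dot\sigma(u_t))\bar z_t\bar z_t^\top,\\
R_3&=\sum_t(1-I_t)n_t\bar z_t,&
E_3&=\sum_t(1-I_t)\dot\sigma(u_t)\bar z_t\bar z_t^\top.
\end{aligned}$$
On $\mathcal E_1$, undamped rounds have $|\Delta_t|\le1$ and $P_t=\mu_t\Delta_t$. As before, we insert the indicator of validity into $R_1$ and $E_1$, which changes nothing on $\mathcal E_1$. Note that $\xi d\iota\le\varepsilon\le c$.

**Martingale terms.** We apply Lemma 5 to each of the sums below. The variation bounds use Lemma 2, (9), (10) and $\operatorname{Var}(d\chi_t)\le d$.

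| Sum | Increments at most | Variation at most | Resulting norm bound |
|---|---|---|---|
| $Z$ | $\xi$ | $d$ | $O(\sqrt{d\iota})$ |
| $\bar z_i^\top Z$, for each $i\le T$ | $\xi^2$ | $\xi^2$ | $O(\xi\sqrt\iota)$ |
| $R_1$ | $d\xi$ | $d\xi^2\beta^2$ | $O(\xi d\iota)$ |
| $R_3$ | $\xi$ | $\xi^2M$ | $O(\varepsilon)$ |
| $E_1$ | $d\xi^2$ | $d\xi^2$ | $O(\xi\sqrt{d\iota})$ |

Let $\mathcal E$ be the intersection of $\mathcal E_1$ with these bounds. Its complement has probability at most $\delta/10+18Te^{-\iota}\le\delta/3$.

**Remaining terms.** By Lemma 2 and (9), $\|R_2\|_2\le\xi\beta^2=O(\varepsilon)$. For a unit vector $w$, Lemma 2 and Cauchy–Schwarz give
$$|w^\top E_2w|\le\xi\sum_tI_t|\mu_t||\bar z_t^\top w|\le\xi\Big(\sum_tP_t\Big)^{1/2}\Big(3\sum_t\dot\sigma(u_t)(\bar z_t^\top w)^2\Big)^{1/2}\le\sqrt3\,\xi\beta.$$
By (10), $\|E_3\|\le\xi^2M\le\varepsilon^2$. For its action on $Z$, we use the second row of the table:
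$$\|E_3Z\|_2\le M\xi\max_i|\bar z_i^\top Z|=O(\varepsilon^2).$$

It follows that $\|\bar A-I\|\le1/2$ when $c$ is small enough, and that $\|(\bar A-I)Z\|_2=O(\varepsilon)$. By (11),
$$F^{1/2}(\hat\theta-\theta^*)-Z=\bar A^{-1}\big(R_1+R_2-R_3-(\bar A-I)Z\big).$$
This proves (3).

For (4), let $w$ be the unit vector in the direction of $F^{-1/2}v$. By (3), it suffices to bound $|w^\top Z|$ by $O(\sqrt\tau)$. If $\tau\ge d\iota$, this holds on $\mathcal E$ by the bound on $\|Z\|_2$. Otherwise $\xi\sqrt\tau\le1$, and Bernstein's inequality gives $|w^\top Z|\le\sqrt{2\tau}+\xi\tau\le3\sqrt\tau$, except with probability $2e^{-\tau}$.

Finally, taking the trace of $\sum_t\dot\sigma(u_t)\bar z_t\bar z_t^\top=I$ shows that $T\ge\xi^{-2}\ge d^2$. So the single $O(d^3)$ linear solve costs $O(Td)$. ∎

## D Proof of Theorem 3

(a) On $\mathcal E_1$, the pessimistic objective of any $\pi$ lies between $\Phi_\pi^\top\theta^*-2\beta\|\Phi_\pi\|_{H^{-1}}$ and $\Phi_\pi^\top\theta^*$. Comparing $\tilde\pi$ with $\pi^*$ gives $\mathrm{SubOpt}(\tilde\pi)\le2\beta\|\Phi\|_{H^{-1}}$. Now use $H\succeq\lambda I$ and part 2 of Theorem 1. The last claim follows because $F^\circ\succeq F/2$ when $\xi^2M\le1/2$.

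(b) Call $x$ *bad* if $|\phi(x,a)^\top(\hat\theta-\theta^*)|>C_0\sqrt{\iota_K}\|\phi(x,a)\|_{F^{-1}}$ for some $a$. By (4) and a union bound over actions, $\mathbb E[\mathbf 1_{\mathcal E}\,\rho(\text{bad})]\le2e^{-\iota}$. By Markov's inequality, $\rho(\text{bad})\le1/(ST)$ on $\mathcal E$, except with probability $2STe^{-\iota}\le\delta/50$. Bad contexts then contribute at most $2/T$.

At every other context, the penalty in $\hat\pi$ dominates the estimation error, because $A\preceq2F$. So the gap is at most twice the penalty of $\pi^*(x)$. Since $A\succeq F/2$, this is at most $4C_0\sqrt{\iota_K}\|\phi(x,\pi^*(x))\|_{F^{-1}}$. ∎

## E Proof of Theorem 4

We record two facts that are also used in Appendix F. First, in a valid block,
$$0\le r(x,\pi^*(x))-r(x,\pi_k(x))\le W(z(x,\pi^*(x)))-G(x,\pi^*(x)).\tag{12}$$
In particular, the optimal action is plausible. Second,
$$|b_t|\le2\quad\Longrightarrow\quad q_t\ge\sigma(-2)^2\ge1/100.\tag{13}$$

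(a) Work on $\mathcal E_1$. By (12), the gap of $\pi_k$ is at most $w_k$ at every context. Since $q_t\ge1/\kappa$, (10) shows that at most $\kappa M\le T/2$ rounds are damped. In the other rounds, plausibility gives $0\le b_t\le\hat W_t\le1$. Hence $\min_kw_k\le1$, and (10) and (13) give
$$\frac T{200}\min_kw_k^2\le54\beta^2d\iota.$$
This is the claimed bound.

(b) Condition on a first stage in which $\mathcal E_1$ holds. By (12), $\pi^*(x)\in\mathcal C(x)$. Every candidate is plausible, so $G\le W\le w_k\le1$ for it. Therefore $|z^\top\theta^*|\le2$ for all $z\in\mathcal Z$. If $\mathcal Z=\{0\}$, every candidate is optimal and we are done.

Otherwise, take the design $\nu$ of Lemma 7 on the span of $\mathcal Z$. Query each support point $z$ exactly $\lceil T\nu(z)/4\rceil$ times, and pad to $T/2$ queries with any support point. This is possible because $T\ge4d^2$. Since $\dot\sigma(2)\ge1/10$, the Fisher information of the second stage satisfies
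$$\|z\|_{F^{-1}}^2\le40d/T\quad\text{for all }z\in\mathcal Z.$$
Thus $\varepsilon^2\le40dM\iota/T\le c^2$, and Theorem 2 applies.

Repeat the argument of Appendix D(b) with the directions $z(x,a)$, $a\in\mathcal C(x)$. Outside a set of contexts of $\rho$-measure $1/(ST)$, every candidate's reward relative to $\pi_k(x)$ is estimated within $C_0\sqrt{40d\iota_K/T}$. So the suboptimality is at most twice this quantity plus $2/T$. The total failure probability is at most $\delta/10+\delta/3+\delta/50$. ∎

## F Proof of Theorem 5

Each round requests at most $2K$ widths and sorts $K$ numbers, so the time bound follows from Lemma 1 and Theorem 1.

We work on $\mathcal E_1$. Each application of Lemma 4 below includes the indicator of validity and adds $e^{-\iota}$ to the failure probability. There are at most five applications. We drop $x_t$ from the notation and write $a^*=\pi^*(x_t)$.

Call a round *missed* if $a^*\notin\mathcal A_0$. Call it *regular* if it is not missed and uses the second or third rule in step 4. Rounds using the first rule are damped and have $|b_t|\le2$, so (10) and (13) bound their number by $100M$. Every round has regret at most $2S$. Hence
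$$\mathrm{Reg}_T\le R_{\rm reg}+2S(N_{\rm miss}+N_{\rm probe}+100M),\tag{14}$$
where $R_{\rm reg}$ is the regret in regular rounds, and $N_{\rm miss}$ and $N_{\rm probe}$ count missed rounds and played probes.

**Regular rounds.** Let $\Delta(a)=(\phi(\hat a)-\phi(a))^\top(\theta_k-\theta^*)$. For all $a\in\mathcal A_0$,
$$r(a)-r(\hat a)=\Delta(a)-G(a),\qquad |\Delta(a)|\le\hat W(\hat a,a)\le1.$$

Suppose $K>d$. By (12) and the choice of $a'$, we have $r(a^*)-r(\hat a)\le\hat W_t$. Plausibility of $a'$ gives $r(\hat a)-r(a')\le2\hat W_t$. The regret of the round is therefore at most $2\hat W_t$. By (10), (13) and Cauchy–Schwarz, $R_{\rm reg}=O(d\iota\sqrt T)$.

Suppose $K\le d$. Regularity is determined before $a'$ is drawn. Let $\nu$ be the distribution of $a'$, and put $V_t=\mathbb E_\nu\Delta(a')^2$. If $a^*\ne\hat a$, the AM–GM inequality gives
$$r(a^*)-r(\hat a)\le\zeta\nu(a^*)\Delta(a^*)^2+\frac{K+\zeta G(a^*)}{4\zeta}-G(a^*)\le\zeta V_t+\frac K\zeta.$$
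The final bound is trivial if $a^*=\hat a$. Since $\mathbb E_\nu G(a')\le K/\zeta$, we also have
$$\mathbb E_\nu[r(\hat a)-r(a')]\le\frac K\zeta+\zeta V_t+\frac1{4\zeta}.$$
So the expected regret of the round is at most $2\zeta V_t+2K/\zeta$. Its realized regret lies in $[0,3]$.

Both $b_t$ and $u_t$ lie in $[-3,3]$, so $P_t\ge\dot\sigma(3)\Delta_t^2\ge\Delta_t^2/25$. By (9) and Lemma 4, the sum of $V_t$ over regular rounds is at most $50\beta^2+2\iota$. Another application of Lemma 4 gives $R_{\rm reg}=O(\beta\sqrt{KT}+\iota)$. In both cases,
$$R_{\rm reg}=O(\iota\sqrt{d\,d_KT}).\tag{15}$$

**Missed rounds.** In a valid block, $\|\theta_k\|_2\le B+\beta/\sqrt\lambda=3B$. So $G\le6S$, and there are at most $J$ nonempty levels. Suppose $a^*\in\mathcal A_j$ with $j\ge2$. We claim that level $j$ has a probe, and that playing it gives $q_t\ge1/100$.

If some $a\in\mathcal A_j$ has $\hat W(c_j,a)>1$, the probe has $|b_t|\le1$, and (13) applies.

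Otherwise $\hat W(c_j,a^*)\le1$. Since $c_j$ has the highest estimated reward in its level, $r(a^*)-r(c_j)\le1$. Therefore $r(\hat a)-r(c_j)\le1$, while the estimated difference $G(c_j)$ exceeds $2$. The estimation error on $(\hat a,c_j)$ exceeds $1$, so its width does too, and this pair is the probe. Playing it gives
$$q_t\ge\mu_t^2\ge(\sigma(2)-\sigma(1))^2\ge1/100.$$
This proves the claim.

Condition on the past, the context and the width estimates. By the claim, a missed round is damped with $q_t\ge1/100$ with probability at least $p/J$. By (10), at most $100M$ rounds have these two properties. Lemma 4 now gives
$$N_{\rm miss}\le(200M+2\iota)J/p=O(JM/p).\tag{16}$$

**Part (a).** With $p=1$, every missed round plays a probe. Probes are damped and have $q_t\ge1/\kappa$. So (10) gives $N_{\rm miss}\le N_{\rm probe}\le\kappa M$. Now use (14) and (15).

**Part (b).** If $JM\ge T$, the trivial bound $2ST$ suffices. Otherwise, Lemma 4 gives $N_{\rm probe}\le2pT+\iota$. By (14)–(16),
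$$\mathrm{Reg}_T=O\big(d\iota\sqrt T+SpT+SJM/p\big)=O(S\sqrt{JMT}).$$

**Part (c).** Let $Y_t$ equal $r(a^*)-r(\hat a)$ if the coin in step 3 shows tails, and $0$ otherwise. For $t\in\mathcal B_k$, its mean given the earlier rounds is $\frac12\mathrm{SubOpt}(\pi_k)$. Moreover, $Y_t$ is at most $2S$, is at most twice the regret of the round, and vanishes when a probe is played. By (15) and (16),
$$\sum_tY_t\le2R_{\rm reg}+2S(N_{\rm miss}+100M)=O(\iota\sqrt{d\,d_KT}+SJM).$$
Lemma 4 gives the same bound for $d\sum_k\mathrm{SubOpt}(\pi_k)$. Since $SJM=O(S^3d^2\iota^2)$, dividing by $T$ completes the proof. ∎

## G Supporting Lemmas

**Lemma 4.** *Let $Y_t\in[0,R]$ be adapted, with conditional means $\bar Y_t$. Each of the following holds with probability at least $1-e^{-\iota}$, simultaneously for all $n$:*
$$\sum_{t\le n}Y_t\le2\sum_{t\le n}\bar Y_t+R\iota,\qquad \sum_{t\le n}\bar Y_t\le2\sum_{t\le n}Y_t+2R\iota.$$

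*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum(Y_t-2\bar Y_t)/R)$ and $\exp(\sum(\bar Y_t/2-Y_t)/R)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 5 (Tropp, 2011, Corollary 1.3).** *Let $Y_t$ be $d_1\times d_2$ martingale differences of operator norm at most $R$. Call $\max\{\|\sum_t\mathbb E_tY_tY_t^\top\|,\|\sum_t\mathbb E_tY_t^\top Y_t\|\}$ their variation. For fixed $V>0$, the probability that the variation is at most $V$ and $\|\sum_tY_t\|>\sqrt{2V\iota}+R\iota$ is at most $(d_1+d_2)e^{-\iota}$.*

**Lemma 6 (Lieb and Thirring, 1976).** *For positive semidefinite $X,Y$ and an integer $n\ge1$, we have $\operatorname{tr}[(XY)^n]\le\operatorname{tr}(X^nY^n)$.*

**Lemma 7 (Kiefer and Wolfowitz, 1960).** *Let $\mathcal Z$ be a finite set spanning $\mathbb R^m$. There is a distribution $\nu$ on at most $m(m+1)/2$ of its points such that $z^\top(\mathbb E_{w\sim\nu}ww^\top)^{-1}z\le m$ for all $z\in\mathcal Z$.*

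**Lemma 8 (VC inequality; Vershynin, 2018, Section 8.3, with McDiarmid's inequality).** *Consider a class of sets of VC dimension $D$ and $m$ i.i.d. samples. With probability at least $1-e^{-\iota}$, the empirical frequency of every set in the class is within $C\sqrt{(D+\iota)/m}$ of its probability.*
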